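# NO DIRECTION LEFT OUT: NEARLY INSTANCE-OPTIMAL ACTIVE RLHF IN LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active preference optimization chooses the prompts and responses that a labeler ranks. Its usual algorithms keep a $d\times d$ curvature matrix. A recent method keeps an $l$-row sketch instead and obtains a worst-context suboptimality gap of $\widetilde O((l+d\Delta_l)\sqrt{(1+\Delta_l)/T})$, where the spectral tail $\Delta_l$ can grow linearly with the budget $T$. We show that this trade-off between memory and accuracy is avoidable. For a fixed norm bound and ranking length, our algorithm uses $\widetilde O(d)$ working memory and attains the gap $\widetilde O(\sqrt{\min\{d,\,l+d\Delta_l\}/T})$ for every $l$ at once. For general parameters, the leading term of its sample complexity has no exponential dependence on the norm bound $B$. On every instance, that term is within $\widetilde O(\min\{B,K\}^2)$ of a lower bound for learners that use rankings of length $K$ and unlimited memory.

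## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to comparisons between responses. Because labels are expensive, active methods choose queries using the uncertainty of the current model (Das et al., 2025). One-pass estimators make the cost of a round independent of the history, both for pairs (Li et al., 2025) and for rankings (Lee et al., 2025). They still store $d^2$ numbers for $d$-dimensional features.

Anonymous (2026) reduces the storage to $O(ld)$ with a Frequent Directions sketch. Theorem 1 of that paper bounds the suboptimality of the resulting active learner, GeoSRM-A. This is the theorem we improve.

**Motivation.** The bound for GeoSRM-A is useful only when the spectral tail is very small. The dependence on the tail reflects a real failure: on some instances, a sketch with fewer than $d/2$ rows never finds a good policy (Proposition 1). Even without sketching, the bound is $d/\sqrt T$, and it does not determine how much a longer ranking helps on a given instance. We therefore ask:

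*Can a learner with memory linear in $d$ be nearly as label-efficient as any learner, whatever the spectrum?*

**Contributions.** We give such a learner, Panel Elimination (PanEl). It stores a short list of queries, which determines the curvature matrix exactly, and it repeats the queries on that list.

- **No sketching error.** PanEl improves the suboptimality, memory and amortized time of GeoSRM-A together (Theorem 1, Corollary 1).
- **Near optimality on each instance.** Its sample complexity is governed by an optimal design for the Fisher information of full rankings. The same quantity bounds the sample complexity of every learner from below (Theorem 2).
- **A burn-in linear in the effective dimension.** The factor $e^{2B}$ appears only in an additive term. A term exponential in $B$ is necessary (Proposition 2).

| Method | Suboptimality | Working memory | Amortized time per round |
|---|---|---|---|
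| GeoSRM-A | $(l+d\Delta_l)\sqrt{(1+\Delta_l)/T}$ | $ld$ | $Nn^2ld$ |
| The same rule without a sketch | $d/\sqrt T$ | $d^2$ | $Nn^2d^2+d^3$ |
| **PanEl** | $\sqrt{\min\{d,\,l+d\Delta_l\}/T}$ | $d$ | $Nnd$ |

*Table 1: Guarantees for $N$ contexts and $n$ actions, with $B$ and $K$ fixed. Logarithms, including $\log(Nn)$, are omitted.*

The closest instance-dependent result is due to Zhao & Jun (2026). They treat two responses per prompt, use full Fisher matrices, and pay a burn-in quadratic in $d$. Their leading term matches their lower bound up to a factor exponential in the logit bound. Appendix A discusses other work and credits the techniques we use.

## 2 Preliminaries and Problem Setup

### 2.1 Active Preference Optimization

There are $N$ contexts and $n\ge2$ actions. Rewards are $r(x,a)=\phi(x,a)^\top\theta^\star$, where $\|\phi(x,a)\|_2\le1$, $\|\theta^\star\|_2\le B$ and $B\ge1$.

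In each round the learner chooses a query $(x,S)$ with $2\le|S|\le K$ and receives a fresh Plackett–Luce ranking of $S$. Position $t$ of the ranking is drawn from the distribution $P_t$ that is proportional to $w_a=e^{r(x,a)}$ on the unranked actions. Equivalently, the actions are sorted by independent exponential clocks $E_a$ of rates $w_a$, earliest first.

Let $g(x,a)=\max_b r(x,b)-r(x,a)$. After at most $T$ rounds the learner returns a policy $\widehat\pi$, and
$$\mathrm{SubOpt}_T=\max_x g(x,\widehat\pi(x)).$$

A *difference* is a vector $z_{ab}=\phi(x,a)-\phi(x,b)$, with the context left implicit. We write $\mu$ for the sigmoid, $\kappa=e^{2B}$ and $\lambda=B^{-2}$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(NnKBTd/\delta)$.

We count real arithmetic operations and words of working memory. The features are read-only input. GeoSRM-A needs the same access, since it scans all features in each round.

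### 2.2 Measures of Complexity

The maximal information gain and the effective dimension are
$$\gamma_T=1+\max_{\omega\ge0,\ \sum_z\omega_z\le B^2KT}\log\det\Big(I+\sum_z\omega_zzz^\top\Big),\qquad D=\min\{d,\gamma_T\},$$
where $z$ ranges over differences. Always $\gamma_T\le1+\min\{d,Nn\}\log(1+4B^2KT)$. We also set
$$L=\log\frac{2NnKBT}{\delta},\qquad \Lambda=\min\{d,\log(Nn)\}+\log\frac{\log(2KT)}{\delta},\qquad \chi=\min\{B,K\}^2\log K.$$

The Fisher information of a query at $\theta^\star$ is
$$F(x,S)=\mathbb E\sum_t\mathrm{Cov}_{a\sim P_t}[\phi(x,a)].$$
For nonnegative weights $\nu$ on queries, let $F(\nu)=\sum\nu_{x,S}F(x,S)$ and call $|\nu|=\sum\nu_{x,S}$ the *mass*. The complexity of the instance at accuracy $\epsilon$ and radius $R$ is
$$\mathcal T(\epsilon;R)=\min\Big\{|\nu|:\ \|z_{ab}\|_{(R^{-2}I+F(\nu))^{-1}}\le\epsilon+g(x,a)+g(x,b)\ \text{ for all }x,a,b\Big\}.\tag{1}$$

### 2.3 The Sketched Guarantee

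GeoSRM-A measures uncertainty with a matrix $\widehat{\mathcal H}_t$, equal to a fixed multiple $\lambda'I$ of the identity plus a sketch of rank at most $l$. Let $A$ stack the curvature rows of its run, let $A_{[k]}$ be the best rank-$k$ approximation of $A$, and set $\Delta_l=\min_{k<l}\|A-A_{[k]}\|_F^2/(l-k)$. Its guarantee is
$$\mathrm{SubOpt}_T\le\widetilde O\Bigg(\frac{l+d\Delta_l}{T}\sqrt{\sum_{t=1}^T\frac{1+\Delta_l}{|S_t|}}\Bigg).\tag{2}$$
The constants hidden in (2) depend on $B$ and, in general, on $K$. We therefore compare with (2) for fixed $B$ and $K$.

**Proposition 1.** *Let $d\ge2l+1$, $K=n=2$ and $B=1$. For every $T$, there is an instance on which GeoSRM-A has $\mathrm{SubOpt}_T\ge1/2$ with probability at least $1/2$.*

## 3 Algorithms

### 3.1 Panels

We use a restricted family of queries that is easy both to search and to analyze. A *panel* $q=(x,U,V,s)$ consists of a context, nonempty action sets $U,V$ with $|U|+|V|\le K$, and a scale $s\in(0,1]$. The two sets may overlap. To query $q$ is to ask for a ranking of $U\cup V$. Define
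$$\alpha_q=\min\{|U|,s|V|\},\qquad \beta_q=\frac{\alpha_q}{|U||V|},\qquad J_q=\beta_q\sum_{a\in U,\,b\in V}z_{ab}z_{ab}^\top.$$

There are two kinds of panel.

- A **pilot panel** has $|U|=|V|=1$ and $s=1/\kappa$.
- A **levelled panel** refers to integer levels $\mathrm{lev}(x,a)$. All of $U$ has one level $i$, all of $V$ has one level $j\le i$, both sizes are powers of two, and $s=e^{j-i}$.

The levels are *valid* if $|\mathrm{lev}(x,a)-r(x,a)+r(x,a_1)|\le1$ for all $x,a$, where $a_1$ is the first action.

A *design* $\nu$ is a list of weighted panels. Put $J(\nu)=\sum_q\nu_qJ_q$ and $H=\lambda I+J(\nu)$. Little information is lost by using only panels.

**Lemma 1.** *Suppose the levels are valid. For every query $(x,S)$, there is a design $\nu$ of levelled panels with $F(x,S)\preceq J(\nu)$ and $|\nu|\le C\chi$.*

### 3.2 One-Pass Reward Modeling

Let $m_0=\lceil2\kappa\log(2B\sqrt{KT})\rceil$. Given a design, query each panel $m_q=\lceil\nu_q\rceil+m_0$ times in a row. Let $W_{ab}$ count the rankings in this block that place $a$ before $b$. With $\mathrm{har}(j)=\sum_{i=1}^j1/i$, set
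$$\widehat r^{\,q}_{ab}=\mathrm{har}(W_{ab})-\mathrm{har}(W_{ba}),\qquad \widehat\theta=H^{-1}\sum_q\nu_q\beta_q\sum_{a\in U,\,b\in V}\widehat r^{\,q}_{ab}\,z_{ab}.\tag{3}$$
The sum is accumulated in a single vector, and the counters are discarded after each block. The linear system is solved iteratively (Appendix B).

**Lemma 2.** *Fix a design of pilot panels, or of levelled panels with valid levels, whose queries fit in $T$ rounds. There is an absolute constant $C_1\ge1$ such that, for every $z\in\mathbb R^d$,*
$$\mathbb E\big(z^\top(\widehat\theta-\theta^\star)\big)^2\le C_1^2\|z\|_{H^{-1}}^2.$$

The constant does not depend on $d$, $B$ or $K$, although comparisons from the same ranking are dependent.

### 3.3 Short Designs

The planner receives a family of panels, a list $\mathcal Z$ of at most $Nn$ target differences, and a tolerance $\eta$. Let $p=\lceil\log(Nn)\rceil$. For the current design, define
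$$f_z=\|z\|_{H^{-1}}^2,\qquad \Phi=\Big(\sum_{z\in\mathcal Z}f_z^p\Big)^{1/p},\qquad Q=\sum_{z\in\mathcal Z}(f_z/\Phi)^{p-1}H^{-1}zz^\top H^{-1}.$$

**Algorithm 1 (Plan).** Start from the empty design and repeat:

1. Obtain estimates $\widehat f_z\in[f_z,(1+1/p)f_z]$ for all differences. Form $\widehat\Phi$ from them. If $\widehat\Phi\le12\eta^2$, return the design.
2. Choose a panel $q$. We require $\langle Q,J_q\rangle\ge c\max_{q'}\langle Q,J_{q'}\rangle$ whenever this maximum is at least $\Phi/T$.
3. Append $q$ with weight $\nu_q=\big(p\beta_q\sum_{a\in U,b\in V}\widehat f_{z_{ab}}\big)^{-1}$.

An iteration is *successful* if the requirements in steps 1 and 2 hold. Appendix B achieves this with high probability using $\widetilde O(1)$ vectors. Neither $H$ nor $Q$ is ever formed, and the estimates $\widehat f_z$ are evaluated on demand.

**Lemma 3.** *Let $\mathrm{OPT}$ be the least mass of a design from the given family with $\max_{z\in\mathcal Z}f_z\le\eta^2$. There is an absolute constant $C_2\ge1$ such that, if all iterations are successful:*

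1. *the returned design has $\max_{z\in\mathcal Z}f_z\le12\eta^2$;*
2. *every design reached that has mass at most $T$ has at most $4p\gamma_T$ panels;*
3. *if $C_2\mathrm{OPT}\le T$, every design reached has mass at most $C_2\mathrm{OPT}$.*

The weight in step 3 serves two purposes. It is small enough that each unit of mass reduces $\Phi$ nearly as fast as possible. It is large enough that each panel raises $\log\det H$ by $\Omega(1/p)$, which keeps the list short.

### 3.4 Panel Elimination

**Algorithm 2 (PanEl).** Let $M=\lceil C\Lambda\rceil$, and let $\mathcal A_0(x)$ contain all actions. For $k=0,\dots,\lceil\log_2(KT)\rceil$:

1. Set $\epsilon_k=2^{-k}$ and $\eta_k=\epsilon_k/(14C_1)$. The targets are $z_{ab}$ for all $x$ and $a\in\mathcal A_k(x)$, where $b$ is the first action of $\mathcal A_k(x)$.
2. Run Plan with tolerance $\eta_k$. Use pilot panels if $k=0$ and levelled panels otherwise. Panels may contain eliminated actions.
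3. Compute $M$ independent copies of (3). Let $\widehat r_k(x,a)$ be the median of their predictions for the target of $(x,a)$.
4. Let $\pi_k(x)$ maximize $\widehat r_k(x,\cdot)$ over $\mathcal A_k(x)$. Keep in $\mathcal A_{k+1}(x)$ the actions within $\epsilon_k$ of this maximum.
5. If $k=0$, let $\mathrm{lev}(x,a)$ be the integer nearest to $\widehat r_0(x,a)$.

If $M\sum_qm_q$ ever exceeds the remaining budget during planning, stop at once. This includes the case of an infinite weight. Return the policy of the last completed phase, or any policy if no phase was completed.

**Data structure.** Only the $M$ vectors from each finished phase are retained. Levels and surviving sets are recomputed one context at a time, in $\widetilde O(nd)$ time per context. This needs one anchor action and one threshold per phase.

## 4 Application to Active Preference Optimization

### 4.1 Suboptimality and Complexity

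**Theorem 1 (Guarantee for PanEl).** *There are absolute constants $C,C_0$ such that, for every instance, budget $T$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.*

*(a) For every $\epsilon\in[1/(KT),1]$, we have $\mathrm{SubOpt}_T\le\epsilon$ provided that*
$$T\ \ge\ C\Lambda\min\Big\{\frac D{\epsilon^2},\ \chi\log\frac2\epsilon\cdot\mathcal T(\epsilon;C_0B)\Big\}+C\kappa\gamma_TL^4.\tag{4}$$

*(b) PanEl reads each ranking once and uses $\widetilde O(d+K\gamma_T+K^2)$ words. Its total time divided by $T$ is*
$$\widetilde O\Big(B^2\big(Nn\min\{1,\gamma_T/T\}+K^2\gamma_T\big)d\Big).$$

**Corollary 1.** *On the same event, $T\ge C\kappa\gamma_TL^4$ implies*
$$\mathrm{SubOpt}_T\le C\sqrt{D\Lambda/T}.$$
*For fixed $B$ and $K$, no burn-in condition is needed. For every $T$, every $l$, and the tail $\Delta_l$ of any $T$-round run of GeoSRM-A on the same features,*
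$$\mathrm{SubOpt}_T\le\widetilde O\Big(\sqrt{\min\{d,\,l+d\Delta_l\}/T}\Big).$$

**Remark 1.** Relative to (2), the factor $l+d\Delta_l$ is capped at $d$ and moves under the square root, and the factor $\sqrt{1+\Delta_l}$ disappears. The memory and time entries of Table 1 follow from $\gamma_T=\widetilde O(\min\{d,Nn\})$.

**Remark 2.** The value of long rankings enters through $\mathcal T$. As an explicit example, suppose every feature vector is shared by at least $K/2$ actions of its context. Then $D/\epsilon^2$ in (4) can be replaced by $D/(K\epsilon^2)$; see Appendix D.1.

### 4.2 Lower Bounds

**Theorem 2 (Instance-wise lower bound).** *Fix an instance, $\epsilon,R>0$ and $\delta<1/4$. Consider any learner that stops at an almost surely finite time $\tau$. Suppose that, for every parameter within distance $R$ of $\theta^\star$, its policy has suboptimality at most $\epsilon/2$ with probability at least $1-\delta$. Then*
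$$\mathbb E_{\theta^\star}\tau\ \ge\ \frac13\log\frac1{4\delta}\cdot\big(\mathcal T(\epsilon;R)-4\kappa d\big).$$

**Remark 3.** With $R=C_0B$, Theorems 1 and 2 agree up to a factor $O(\Lambda\chi\log(2/\epsilon))$ and an additive $\widetilde O(\chi\kappa d)$. For fixed $K$, or for fixed $B$, the factor is polylogarithmic. The competing learner is asked for accuracy $\epsilon/2$ on a ball whose radius is a constant multiple of $B$.

For the worst case, take $n=2$, differences $e_1,\dots,e_d$ and $\theta^\star=0$. Then $\mathcal T(\epsilon;B)=4d(\epsilon^{-2}-B^{-2})$ for $\epsilon\le1$. So the rate $\sqrt{d/T}$ cannot be improved even on the original ball.

**Proposition 2.** *For $d\ge2$ there is a feature map with $n=2$ and the following property. If $T\le\frac18\min\{\lfloor e^{(d-1)/16}\rfloor,e^{B/6}\}$, then every learner has $\mathrm{SubOpt}_T\ge B/6$ with probability at least $1/4$ for some $\|\theta^\star\|_2\le B$.*

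## 5 Conclusion

In active preference optimization over a finite pool, nearly optimal label complexity is attainable with memory linear in the dimension, whatever the spectrum.

The argument relies on choosing and repeating queries, so it does not improve the deployment-time regret theorem of Anonymous (2026). The returned policy uses polylogarithmically many linear reward heads rather than one. Our results are theoretical, and we have not optimized constants or logarithms. The factor $\chi$ and the best exponent in the burn-in remain open.

## A More Related Works

**Sketching.** Spectral tails also enter the regret of sketched linear and multinomial logistic bandits (Kuzborskij et al., 2019; Chen et al., 2020; He et al., 2026). Wen et al. (2026) control the error by letting the sketch grow, possibly to full size. In those settings the learner does not choose the contexts.

**Experimental design.** Phased elimination with optimal designs, and complexities of the form (1), come from Soare et al. (2014) and Fiez et al. (2019). Camilleri et al. (2021) combine regularized designs with robust averaging.

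Jun et al. (2021) and Mason et al. (2022) treat logistic feedback with a burn-in quadratic in $d$. The latter attribute this term to bias and suggest bias-corrected estimates, an idea that (3) follows. Digamma-type corrections to logarithms of counts are familiar from entropy estimation (Grassberger, 2003). When $n=2$, the quantity $\mathcal T$ is at most the leading quantity $\rho^*$ of Zhao & Jun (2026).

**Rankings.** Weighted rank breaking is studied by Hajek et al. (2014) and Khetan & Oh (2016). Designs over subsets are studied by Thekumparampil et al. (2025) and Lee & Oh (2026). Lee et al. (2025) obtain the leading term $\frac dT(\sum_t1/|S_t|)^{1/2}$ with no exponential factor, using $O(d^2)$ memory. They average the gap over sampled contexts, so their guarantee is not directly comparable with ours.

**Computational and statistical tools.** Algorithm 1 is a vertex-direction method in the tradition of Wynn (1970). Estimating leverage through random projections and linear solves is due to Spielman & Srivastava (2011), and Cohen et al. (2019) apply it to optimal design. Controlling medians uniformly over directions follows Lugosi & Mendelson (2019).

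## B Omitted Algorithms

We implement one iteration of Plan for a design whose mass and length are at most $T$. The budget test in PanEl ensures both conditions. We assume that the levels, if used, are valid.

**Lemma 4.** *For any inverse-polynomial $\delta'$, an iteration can be made successful with probability $1-O(\delta')$. It takes $\widetilde O(B^2(Nn+K^2T)d)$ time and $\widetilde O(d+K)$ words beyond the design.*

*Proof.* **Linear solves.** The vector $H^{-1}u$ minimizes
$$\frac12\sum_q\nu_q\beta_q\sum_{a,b}(z_{ab}^\top y)^2+\frac\lambda2\|y\|_2^2-u^\top y.$$
There are at most $K^2T$ rank-one terms. Their smoothness bounds $4\nu_q\beta_q$ sum to at most $2KT$, because $\alpha_q\le K/2$. To sample a term in proportion to its bound, sample a panel in proportion to $\nu_q\alpha_q$ and then a uniform pair. The optimality gap at $y$ is $\frac12\|y-H^{-1}u\|_H^2$. Starting from zero, Lemma 7 therefore gives $\widetilde y$ with
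$$\mathbb E\|\widetilde y-H^{-1}u\|_H^2\le\zeta\|u\|_{H^{-1}}^2\tag{5}$$
in $\widetilde O(B^2K^2Td)$ time, for any inverse-polynomial $\zeta$.

**Embeddings.** Suppose we can sample a centered Gaussian $u$ such that $H^{-1}u$ has covariance $\Sigma$. Let $G$ have $k_0=O(p^2\log(Nn/\delta'))$ independent rows of the form $(H^{-1}u)^\top/\sqrt{k_0}$. By chi-square concentration, with probability $1-\delta'$,
$$\|Gz\|_2=\big(1\pm\tfrac1{20p}\big)\|z\|_\Sigma\quad\text{for all differences }z.$$
Let $\widetilde G$ be the matrix computed by the solver. By Cauchy–Schwarz in the $H$-norm, (5) and Markov's inequality, with probability $1-\delta'$,
$$\|(\widetilde G-G)z\|_2^2\le f_z\,\zeta\,\mathrm{tr}(H\Sigma)/\delta'\quad\text{for all }z.\tag{6}$$

**Step 1.** Take $u=\sqrt\lambda\,\xi_0+\sum_q\sqrt{\nu_q\beta_q}\sum_{a,b}\xi_{qab}z_{ab}$, where the vector $\xi_0$ and the scalars $\xi_{qab}$ are independent standard Gaussians. Then $\Sigma=H^{-1}$ and $\mathrm{tr}(H\Sigma)=d$. For small $\zeta$ we get $\|\widetilde Gz\|_2=(1\pm\frac1{10p})\sqrt{f_z}$. Set $\widehat f_z=(1-\frac1{10p})^{-2}\|\widetilde Gz\|_2^2$.

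**Step 2.** With fresh Gaussians, take $u=\sum_{z\in\mathcal Z}(\widehat f_z/\widehat\Phi)^{(p-1)/2}\xi_zz$. Since $(1+1/p)^{p-1}\le e$, we have $Q/e\preceq\Sigma\preceq eQ$ and $\mathrm{tr}(H\Sigma)\le e\Phi$.

Put $\psi_a=\widetilde G\phi(x,a)$, and let $\mathsf d(U,V)$ be the average of $\|\psi_a-\psi_b\|_2^2$ over $U\times V$. By (6) and $f_z\le4B^2$, the score $\alpha_q\mathsf d(U,V)$ is within a constant factor of $\langle Q,J_q\rangle$, up to an additive $O(KB^2\zeta\Phi/\delta')$. Choose $\zeta$ so that this error is a sufficiently small multiple of $\Phi/T$. It remains to maximize the score within a constant factor.

Fix a context, two levels and two feasible sizes. These determine $\alpha_q$. Take any admissible sets $U_0,V_0$. Let $U_1$ maximize $\mathsf d(\cdot,V_0)$ and let $V_1$ maximize $\mathsf d(U_0,\cdot)$. Each consists of the actions of its level that are farthest from the mean of the opposite set, so a heap of size $K$ finds it. Averaging the squared triangle inequality gives, for all admissible $U,V$,
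$$\mathsf d(U,V)\le3\big[\mathsf d(U,V_0)+\mathsf d(U_0,V_0)+\mathsf d(U_0,V)\big]\le9\max\{\mathsf d(U_1,V_0),\mathsf d(U_0,V_1)\}.$$

Each context has at most $2B+3$ levels, and hence $\widetilde O(B^2)$ choices of levels and sizes. Trying them all and keeping the best candidate takes $\widetilde O(B^2Nnd)$ time. For pilot panels, treat all actions as one level and use sizes one. Step 3 takes $\widetilde O(K^2d)$ time. ∎

## C Omitted Proofs for Section 3

### C.1 Proof of Lemma 1

Fix $y$ and put $v_a=\phi(x,a)^\top y$. Writing each variance as a sum over pairs gives
$$y^\top F(x,S)y=\sum_{\{a,b\}\subseteq S}\varphi_{ab}(v_a-v_b)^2,\qquad\varphi_{ab}=\mathbb E\sum_tP_t(a)P_t(b).$$
Every action is ranked exactly once, so $\sum_b\varphi_{ab}\le\mathbb E\sum_tP_t(a)=1$.

Let $S_i$ be the part of $S$ at level $i$, and let $\bar v_i$ be the mean of $v$ on $S_i$. Take $j<i$ and $b\in S_j$. The sum $\sum_{a\in S_i}\varphi_{ab}$ is at most the probability that $b$ is ranked while some member of $S_i$ remains. By validity of the levels,
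$$\sum_{a\in S_i}\varphi_{ab}\le\Pr\Big[E_b<\max_{a\in S_i}E_a\Big]\le w_b\,\mathbb E\max_{a\in S_i}E_a\le e^{j-i+2}(1+\log K).$$

Apply $(v_a-v_b)^2\le3[(v_a-\bar v_i)^2+(\bar v_i-\bar v_j)^2+(v_b-\bar v_j)^2]$ and both bounds on $\varphi$. This yields
$$y^\top F(x,S)y\le3\sum_i\sum_{a\in S_i}(v_a-\bar v_i)^2+C\log K\sum_{j<i}\min\{|S_i|,e^{j-i}|S_j|\}(\bar v_i-\bar v_j)^2.\tag{7}$$
We bound each term using a random panel whose law does not depend on $y$.

*Within a level.* The term vanishes unless $|S_i|\ge2$. In that case, let $U,V$ be independent uniform subsets of $S_i$ whose size is the largest power of two not exceeding $|S_i|/2$. Then $\alpha_q\ge|S_i|/4$, and
$$\sum_{a\in S_i}(v_a-\bar v_i)^2=\frac{|S_i|}2\operatorname*{avg}_{a,b\in S_i}(v_a-v_b)^2\le2\,\mathbb E\,y^\top J_qy.$$

*Between levels.* Let $U\subseteq S_i$ and $V\subseteq S_j$ be independent and uniform, each of the largest possible power-of-two size. Then $\alpha_q\ge\frac12\min\{|S_i|,e^{j-i}|S_j|\}$. By Jensen's inequality,
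$$\min\{|S_i|,e^{j-i}|S_j|\}(\bar v_i-\bar v_j)^2\le2\,\mathbb E\,y^\top J_qy.$$

At most $\min\{K,2B+3\}$ levels occur in $S$. Adding these laws with the coefficients from (7) gives a design of mass $O(\chi)$. ∎

### C.2 Proof of Lemma 2

Let $y=H^{-1}z$, $v_{ab}=z_{ab}^\top y$ and $r_{ab}=z_{ab}^\top\theta^\star$. Terms with $a=b$ vanish and are omitted. For the exact solution in (3),
$$z^\top(\widehat\theta-\theta^\star)=-\lambda y^\top\theta^\star+\sum_q\nu_q\xi_q,\qquad\xi_q=\beta_q\sum_{a,b}v_{ab}(\widehat r^{\,q}_{ab}-r_{ab}).\tag{8}$$
The first term is at most $\sqrt\lambda B\|y\|_H=\|z\|_{H^{-1}}$ in absolute value.

**Bias.** We have $\mathrm{har}(j)=\int_0^1\frac{1-(1-t)^j}{t}\,dt$. For $W\sim\mathrm{Bin}(m,\varpi)$, it follows that
$$\mathbb E\,\mathrm{har}(W)=\int_0^\varpi\frac{1-(1-t)^m}{t}\,dt.$$
Take $\varpi=\mu(r_{ab})$ and $m=m_q$. Since $\min\{\varpi,1-\varpi\}\ge1/(2\kappa)$,
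$$|\mathbb E\widehat r^{\,q}_{ab}-r_{ab}|=\Big|\int_{1-\varpi}^{\varpi}\frac{(1-t)^m}t\,dt\Big|\le2Be^{-m/(2\kappa)}\le\frac1{\sqrt{KT}}.$$
Cauchy–Schwarz gives
$$\sum_q\nu_q\beta_q\sum_{a,b}|v_{ab}|\le\Big(\sum_q\nu_q\alpha_q\Big)^{1/2}\|y\|_H\le\sqrt{KT}\,\|z\|_{H^{-1}}.$$
So the mean of the sum in (8) is at most $\|z\|_{H^{-1}}$ in absolute value.

**Variance.** We claim that
$$\mathrm{Var}\,\xi_q\le\frac C{m_q}\,y^\top J_qy.\tag{9}$$
Single out one of the $m=m_q$ rankings. Let $Y_{ab}$ indicate that $b$ precedes $a$ in it. Let $W'_{ab}$ count the wins of $a$ over $b$ in the other rankings. Then $\widehat r^{\,q}_{ab}+X_{ab}Y_{ab}$ depends only on the other rankings, where
$$X_{ab}=\frac1{W'_{ab}+1}+\frac1{m-W'_{ab}}.$$
The family $X$ is independent of the family $Y$. For $W'\sim\mathrm{Bin}(m-1,\varpi)$,
$$\mathbb E\frac1{(W'+1)^2}\le\mathbb E\frac2{(W'+1)(W'+2)}\le\frac2{m^2\varpi^2}.$$
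Applying this to wins and to losses gives $\mathbb EX_{ab}^2\le2/(m\dot\mu(r_{ab}))^2$.

For a pilot panel, apply Efron–Stein (Lemma 6) to the $m$ rankings. It gives $\mathrm{Var}\,\widehat r^{\,q}_{ab}\le2/(m\dot\mu(r_{ab}))\le8\kappa/m$. Since $\beta_q=1/\kappa$, this proves (9).

For a levelled panel, validity gives $w_b/w_a\in[e^{-2}s,e^2s]$ for $a\in U$ and $b\in V$. Hence $\dot\mu(r_{ab})\ge s/(4e^2)$, and by Cauchy–Schwarz,
$$\mathbb E[X_{ab}X_{a'b'}]\le\frac{C}{m^2s^2}.$$
Also $\mathbb EY_{ab}\le e^2s$. For $b\ne b'$, conditioning on the clock $E_a$ gives
$$\mathbb E[Y_{ab}Y_{ab'}]\le w_bw_{b'}\,\mathbb EE_a^2\le2e^4s^2.$$
Recall that $\beta_q=\min\{1/|V|,s/|U|\}$. For a fixed row $a$ and a fixed column $b$, respectively,
$$\mathbb E\Big(\beta_q\sum_bv_{ab}X_{ab}Y_{ab}\Big)^2\le\frac{C\beta_q^2(s+s^2|V|)}{m^2s^2}\sum_bv_{ab}^2\le\frac{C\beta_q}{m^2}\sum_bv_{ab}^2,$$
$$\mathbb E\Big(\beta_q\sum_av_{ab}X_{ab}Y_{ab}\Big)^2\le\frac{C\beta_q^2\,s|U|}{m^2s^2}\sum_av_{ab}^2\le\frac{C\beta_q}{m^2}\sum_av_{ab}^2.$$
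The clock of an action in the chosen ranking affects $\xi_q$ only through that action's row sum and column sum. Apply Efron–Stein to all clocks of all $m$ rankings. Summing the two displayed bounds gives (9).

Different blocks are independent and $m_q\ge\nu_q$. The variance of (8) is therefore at most $C\sum_q\nu_qy^\top J_qy\le C\|z\|_{H^{-1}}^2$.

**Solver error.** Let $u$ be the sum in (3). By Cauchy–Schwarz,
$$\|u\|_{H^{-1}}^2\le\sum_q\nu_q\beta_q\sum_{a,b}(\widehat r^{\,q}_{ab})^2\le KT(1+\log T)^2.$$
Take $\zeta$ in (5) to be the reciprocal of this bound. The solver then adds at most $\|z\|_{H^{-1}}$ to the root mean square error. ∎

### C.3 Proof of Lemma 3

Step 1 gives $\max_{z\in\mathcal Z}f_z\le\Phi\le\widehat\Phi\le2\Phi$, which proves part 1.

By step 3,
$$\frac1{2p}\le\nu_q\,\mathrm{tr}(H^{-1}J_q)\le\frac1p.\tag{10}$$
Each new panel therefore raises $\log\det H$ by at least $\log(1+\frac1{2p})\ge\frac1{4p}$. A design of mass at most $T$ has $\log\det(H/\lambda)\le\gamma_T$. This proves part 2.

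For part 3, consider an iteration that adds a panel, so that $\Phi>6\eta^2>2e\eta^2$. Let $\nu^*$ attain OPT. Cauchy–Schwarz in the norm of $\lambda I+J(\nu^*)$ gives, for every target,
$$f_z^2=(z^\top H^{-1}z)^2\le\eta^2\|H^{-1}z\|^2_{\lambda I+J(\nu^*)}\le\eta^2\big(f_z+\|H^{-1}z\|^2_{J(\nu^*)}\big).$$
Multiply by $(f_z/\Phi)^{p-1}$ and sum over the targets. Since $|\mathcal Z|^{1/p}\le e$, the power mean inequality gives $\sum_zf_z^{p+1}\ge\Phi^{p+1}/e$. Thus
$$\langle Q,J(\nu^*)\rangle\ge\frac{\Phi^2}{e\eta^2}-\Phi\ge\frac{\Phi^2}{2e\eta^2}.$$
Some panel $q'$ consequently has $\langle Q,J_{q'}\rangle\ge\Phi^2/(2e\eta^2\mathrm{OPT})\ge\Phi/T$. The guarantee of step 2 applies, and the chosen panel satisfies
$$\langle Q,J_q\rangle\ge\frac{c\,\Phi^2}{\eta^2\,\mathrm{OPT}}.\tag{11}$$

Use primes for values after the update. By (10), $\nu_qJ_q\preceq H/p$. The inequality $(I+A)^{-1}\preceq I-A/2$ for $0\preceq A\preceq I$ gives
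$$f'_z\le f_z(1-t_z),\qquad t_z=\frac{\nu_q\|H^{-1}z\|_{J_q}^2}{2f_z}\le\frac1{2p}.$$
Since $(1-t_z)^p\le1-pt_z/2$,
$$\Phi'^p\le\Phi^p\Big(1-\frac{p\nu_q\langle Q,J_q\rangle}{4\Phi}\Big).$$
Bernoulli's inequality and (11) now yield
$$\frac1{\Phi'}-\frac1\Phi\ge\frac{\nu_q\langle Q,J_q\rangle}{4\Phi^2}\ge\frac{c\,\nu_q}{\eta^2\,\mathrm{OPT}}.$$
Finally, $H'\preceq2H$ implies $\Phi'\ge\Phi/2>3\eta^2$. Summing over the iterations so far gives $c|\nu|/(\eta^2\mathrm{OPT})\le1/(3\eta^2)$, which proves part 3. ∎

## D Omitted Proofs for Sections 2 and 4

### D.1 Proof of Theorem 1

**The good event.** Every added panel uses at least one round of the budget. Plan therefore performs $O(T+\log(KT))$ iterations in all. By Lemma 4, we can make them all successful with probability at least $1-\delta/2$.

Condition on the past and on the design of phase $k$. If $k\ge1$, suppose the levels are valid. By Lemma 2 and Markov's inequality, each copy has
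$$|z^\top(\widehat\theta-\theta^\star)|>2C_1\|z\|_{H^{-1}}\tag{12}$$
with probability at most $1/4$, for each fixed $z$. We need fewer than half of the copies to satisfy (12), for all targets at once, with probability $1-\delta'$. There are two sufficient conditions.

- Hoeffding's inequality and a union bound show that $M\ge8\log(Nn/\delta')$ suffices.
- The events (12) are unions of two halfspaces in $\widehat\theta$, a class of VC dimension $O(d)$. By Lemma 6, $M\ge C(d+\log(1/\delta'))$ suffices.

Our choice of $M$ meets one of these conditions with $\delta'$ equal to $\delta/2$ divided by the number of phases. On the resulting event, Lemma 3(1) bounds the error of every median by
$$2C_1\sqrt{12}\,\eta_k\le\epsilon_k/2.$$
In phase 0 the error is at most $1/2$, so the levels are indeed valid. All of these events hold together with probability at least $1-\delta$, and we assume them from now on.

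**Elimination.** Within a context, the estimates $\widehat r_k(x,\cdot)$ are within $\epsilon_k/2$ of the rewards, up to a common shift. By induction:

- an optimal action always survives;
- $\pi_k$ has suboptimality at most $\epsilon_k$;
- every action in $\mathcal A_{k+1}(x)$ has gap at most $2\epsilon_k$.

In particular, for $k\ge1$, actions in $\mathcal A_k(x)$ have gap at most $4\epsilon_k\le2$. It suffices to show that the phases up to $k^*=\lceil\log_2(1/\epsilon)\rceil$ fit in the budget.

**Optimal masses.** Let $\mathrm{OPT}_k$ be the value of OPT in phase $k$. If $\rho=D/\eta_k^2\le KT$, then Lemma 5 provides weights $\omega$ on the targets, of total $\rho$, with
$$\max_{z\in\mathcal Z}\|z\|^2_{(\lambda I+\sum\omega_zzz^\top)^{-1}}\le\eta_k^2.\tag{13}$$
For $k=0$, the condition on $\rho$ follows from (4). Pilot panels have $J_q=zz^\top/\kappa$, so $\mathrm{OPT}_0\le C\kappa D$.

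Now let $1\le k\le k^*$, so that $\epsilon<2\epsilon_k$.

*Suppose the first term attains the minimum in (4).* Then $\rho\le KT$ again. Two surviving actions differ in level by at most 4, so their singleton panel has $\alpha_q\ge e^{-4}$. Realizing (13) with these panels gives
$$\mathrm{OPT}_k\le CD/\epsilon_k^2.\tag{14}$$
In the situation of Remark 2, equal features receive equal levels. Each singleton can then be replaced by more than $K/4$ copies, which divides (14) by a factor of order $K$. The modified form of (4) still implies $\rho\le KT$.

*Suppose the second term attains the minimum.* Set $C_0=140C_1$, and let $\nu$ attain $\mathcal T(\epsilon;C_0B)$. For every target, the right side of the constraint in (1) is at most $10\epsilon_k$. Multiplying the matrix in (1) by $C_0^2$ gives
$$\|z\|_{(\lambda I+F(C_0^2\nu))^{-1}}\le10\epsilon_k/C_0=\eta_k.$$
Replace every query by the design from Lemma 1. This shows that
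$$\mathrm{OPT}_k\le C\chi\,\mathcal T(\epsilon;C_0B).\tag{15}$$

**The budget.** If the constant in (4) is large enough, these bounds give $C_2\mathrm{OPT}_k\le T$ for all $k\le k^*$. By Lemma 3, Plan terminates in each of these phases, and every design it reaches has
$$M\sum_qm_q\le M\big(C_2\mathrm{OPT}_k+4p\gamma_T(m_0+1)\big).$$
Here $M=O(\Lambda)$ and $m_0=O(\kappa L)$, while $\Lambda$, $p$ and $k^*+1$ are all $O(L)$. The bounds (14) sum geometrically, and (15) is used $O(\log(2/\epsilon))$ times. The total over $k\le k^*$ is therefore at most the right side of (4). No budget test fails in these phases, which proves (a).

**Resources.** By Lemma 3(2), a design within the budget has $\widetilde O(\gamma_T)$ panels, each stored in $O(K)$ words. The remaining storage is $\widetilde O(1)$ vectors and $O(K^2)$ counters.

There are $\widetilde O(\min\{\gamma_T,T\})$ iterations of Plan in all, and each costs $\widetilde O(B^2(Nn+K^2T)d)$. This dominates both the $O(K^2Td)$ cost of processing feedback and the $\widetilde O(1)$ solves for (3). Dividing by $T$ proves (b). ∎

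### D.2 Proof of Corollary 1

For the first claim, take $\epsilon=C\sqrt{D\Lambda/T}$ in (4). If the burn-in condition fails, use $\mathrm{SubOpt}_T\le2B$ instead. For fixed $B$, both cases give $\mathrm{SubOpt}_T=\widetilde O(\sqrt{\gamma_T/T})$. Since $\gamma_T=\widetilde O(d)$, it remains to show that $\gamma_T=\widetilde O(\Gamma)$, where $\Gamma=l+d\Delta_l$.

We use two deterministic facts about a run of GeoSRM-A with fixed $B$ and $K$ (Anonymous, 2026, Eq. (28) and Lemmas 3 and 5). With $G=\lambda'I+A^\top A$, they state that
$$\sum_{t\le T}\|z\|^2_{\widehat{\mathcal H}_t^{-1}}=\widetilde O(\Gamma)\ \text{ for every difference }z,\qquad\widehat{\mathcal H}_t\preceq G\preceq\widehat{\mathcal H}_{T+1}+\Delta_lI.$$
It follows that $\|z\|^2_{G^{-1}}=\widetilde O(\Gamma/T)$. Because the sketch has rank at most $l$,
$$\log\det(G/\lambda')\le l\log(1+K^2T/\lambda')+d\Delta_l/\lambda'=\widetilde O(\Gamma).$$
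For any $Z=\sum_z\omega_zzz^\top$ of total weight at most $B^2KT$, we conclude that
$$\log\det(I+Z)\le\log\det(G/\lambda'+Z)\le\log\det(G/\lambda')+\lambda'\,\mathrm{tr}(G^{-1}Z)=\widetilde O(\Gamma).\qquad∎$$

### D.3 Proof of Theorem 2

Assume that $\mathbb E_{\theta^\star}\tau<\infty$, and let $\nu_1$ be the expected query counts under $\theta^\star$.

A pair query has information $\dot\mu(z^\top\theta^\star)zz^\top\succeq zz^\top/(4\kappa)$. By Lemma 5, some $\nu_0$ of mass $4\kappa d$ therefore satisfies $\|z\|_{(R^{-2}I+F(\nu_0))^{-1}}\le1$ for all differences. Put
$$\iota=\tfrac13\log\tfrac1{4\delta},\qquad\nu=\nu_0+\nu_1/\iota,\qquad G=R^{-2}I+F(\nu).$$
The theorem follows once we show that $\nu$ is feasible in (1).

Suppose instead that $z=z_{ab}$ at context $x$ violates its constraint. Let $h=G^{-1}z/\|z\|_{G^{-1}}$. Since $\|h\|_G=1$,
$$\|h\|_2\le R,\qquad h^\top F(\nu_1)h\le\iota,\qquad|h^\top z'|\le1\ \text{ for all differences }z'.$$

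Take any action $a'$ at $x$. Its gaps under $\theta^\star+h$ and $\theta^\star-h$ sum to at least
$$r(x,a)+r(x,b)-2r(x,a')+h^\top z\ \ge\ \|z\|_{G^{-1}}-g(x,a)-g(x,b)\ >\ \epsilon.$$
So the events that the output is $\epsilon/2$-optimal under these two parameters are disjoint. One of them has probability at most $1/2$ under $\theta^\star$, and at least $1-\delta$ under its own parameter $\theta'$.

At one position of a ranking, put $v_a=\phi(x',a)^\top(\theta'-\theta^\star)$, where $x'$ is the queried context. Then $|v_a-\mathbb E_{P_t}v|\le1$. Since $e^u\le1+u+u^2$ on $[-1,1]$, the divergence at that position is
$$\log\mathbb E_{P_t}e^{v-\mathbb E_{P_t}v}\le\mathrm{Var}_{P_t}(v).$$
By the chain rule, a query $(x',S)$ has divergence at most $h^\top F(x',S)h$. Lemma 8 now gives
$$\iota\ge h^\top F(\nu_1)h\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta},$$
which contradicts the definition of $\iota$. ∎

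### D.4 Proof of Proposition 1

Take orthonormal vectors $e_0,\dots,e_{2l}$ and contexts $0,\dots,2l$. The second action always has feature $0$. The first action has feature $e_0/2$ in context $0$, and $e_i$ in context $i\ge1$. Let $\theta^\star=\pm e_0$.

GeoSRM-A queries the context that maximizes $\dot\mu(z^\top\widehat\theta_t)\|z\|^2_{\widehat{\mathcal H}_t^{-1}}$, where $\|\widehat\theta_t\|_2\le1$. Its sketch has rank at most $l$, so
$$\sum_{i=1}^{2l}\|e_i\|^2_{\widehat{\mathcal H}_t^{-1}}\ge l/\lambda'.$$
Some context $i\ge1$ therefore scores at least $\dot\mu(1)/(2\lambda')>1/(16\lambda')$. Context $0$ scores at most $1/(16\lambda')$, so it is never queried.

The output thus has the same law for both signs of $\theta^\star$. For one sign, it is wrong at context $0$ with probability at least $1/2$, and the gap there is $1/2$. ∎

### D.5 Proof of Proposition 2

Let $N=\lfloor e^{(d-1)/16}\rfloor$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

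Give the two actions of context $i$ the features $\pm\frac12(u_i,-\frac34)$. Let $\beta=B/\sqrt2$, $\theta_0=\beta(0,1)$ and $\theta_i=\beta(u_i,1)$. Under $\theta_0$, every logit is $-3\beta/4$. Under $\theta_i$, the logit is $\beta/4$ at context $i$ and at most $-\beta/4$ elsewhere. Note that $\beta/4\ge B/6$.

Run the learner against a labeler who always prefers the second action. Some context $i$ is queried in this run with probability at most $T/N\le1/8$. For one of $\theta_0$ and $\theta_i$, the output of this run is wrong at $i$ with probability at least $1/2$.

The real run under that parameter can be coupled to agree with this one, except with probability at most $1/8+Te^{-\beta/4}\le1/4$. It therefore has a gap of at least $B/6$ with probability at least $1/4$. ∎

## E Omitted Technical Lemmas

**Lemma 5 (Regularized form of Kiefer & Wolfowitz, 1960).** *Let $\mathcal Z\subset\mathbb R^d$ be finite and nonempty, and let $\rho,\lambda_0>0$. There are nonnegative weights $\omega$ of total $\rho$ such that $G=\lambda_0I+\sum_z\omega_zzz^\top$ satisfies*
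$$\max_{z\in\mathcal Z}\|z\|_{G^{-1}}^2\le\min\{d,\log\det(G/\lambda_0)\}/\rho.$$

*Proof.* Maximize $\log\det G$ over such weights. Its partial derivatives $\|z\|^2_{G^{-1}}$ take their largest value at every point of the support of $\omega$. Hence $\rho\max_z\|z\|^2_{G^{-1}}=\mathrm{tr}(I-\lambda_0G^{-1})$. Apply $1-1/t\le\min\{1,\log t\}$ to each eigenvalue of $G/\lambda_0$. ∎

**Lemma 6 (Efron–Stein and VC inequalities; see Boucheron et al., 2013).**

*(i) Let $\xi$ be a square-integrable function of independent variables, and let $\xi_i$ be any function of all but the $i$th. Then $\mathrm{Var}\,\xi\le\sum_i\mathbb E(\xi-\xi_i)^2$.*

*(ii) Take $M$ independent samples from one distribution and a class of sets of VC dimension $v\ge1$. With probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(v+\log(1/\delta))/M}$ of their probabilities.*

**Lemma 7 (Xiao & Zhang, 2014).** *Suppose $\frac1m\sum_{i=1}^mf_i+\Psi$ is $\lambda$-strongly convex, where $\Psi$ is closed and convex and each $f_i$ is convex with an $L_i$-Lipschitz gradient. Prox-SVRG, sampling $i$ in proportion to $L_i$, multiplies the expected optimality gap by at most $\zeta$ using*
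$$O\Big(\Big(m+\frac{\sum_iL_i}{m\lambda}\Big)\log\frac2\zeta\Big)$$
*component gradients and proximal steps. It stores $O(1)$ vectors.*

**Lemma 8 (Kaufmann et al., 2016, Lemma 1).** *Consider two bandit models whose arm distributions $P_q$ and $P'_q$ are mutually absolutely continuous. Let $N_q$ count the pulls of arm $q$ up to an almost surely finite stopping time, and let $\mathcal E$ be an event determined at that time. Then*
$$\sum_q\mathbb E_P[N_q]\,\mathrm{KL}(P_q\|P'_q)\ge\mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big),$$
*where $\mathrm{kl}$ is the binary relative entropy.*
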